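# Online Learning of Linear Operators: Exact Values and Sharp Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online regression under squared loss against the unit ball of the $p$-Schatten class of operators between infinite-dimensional Hilbert spaces. For $p\ge2$, we give an exact expression for the minimax regret on every input sequence known in advance. For finite $p$, an explicit function of the spectrum of the inputs matches this value up to a factor $1+o(1)$, uniformly over sequences. When the inputs arrive online from an arbitrary ellipsoid, we determine the minimax regret with its leading constant, and we find a phase transition on Sobolev ellipsoids. On the unit ball, we compute the minimax regret exactly for every $p\in[1,\infty]$ and every horizon. Finally, we give a learner that knows neither the horizon nor the instance space and stays within a factor $3/2$ of the spectral formula on every sequence.

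## 1 Introduction

In many scientific problems, the input and the response are both functions, and the object to be learned is an operator between function spaces. When the observations arrive one at a time and no stochastic model for them is credible, a natural measure of performance is the regret against a class of operators.

Raman, Subedi and Tewari (2024) studied this problem for the unit ball $\mathcal F_p$ of the $p$-Schatten class, with inputs and targets of norm at most one. Their main theorem and their lower bound place the minimax regret between
$$T^{1-1/p}\qquad\text{and}\qquad 6\,T^{\max\{1/2,\,1-1/p\}}.$$
These bounds differ by a factor of six for $p\ge2$ and by a power of $T$ for $p<2$. They also take no account of the geometry of the inputs. The hard stream consists of orthonormal vectors, whereas function-valued inputs are usually smooth.

In this paper, we determine how the regret depends on that geometry, down to the leading constant. Our contributions are as follows.

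1. For $2\le p<\infty$ and every ellipsoid of inputs, we find the minimax regret up to a factor $1+o(1)$, with an explicit error term. The asymptotic formula also holds for $p=\infty$ on compact ellipsoids.
2. On the unit ball, we show that the minimax regret equals $2T^{1-1/\bar p}-T^{1-2/\bar p}$, where $\bar p=\max\{p,2\}$. This is one case of an exact formula for all classes closed under contractions of the input.
3. For $p\ge2$, we express the minimax regret on every known input sequence exactly as a single maximization. For finite $p$, we evaluate it to first order.
4. We give one learner that is optimal within a small universal factor on all input sequences at once. It follows that $\mathcal F_\infty$ is online learnable exactly on the totally bounded instance spaces.

Our upper bounds use ridge forecasters with operator-valued regularizers. Our lower bounds use the dimension of the target space. Flipping the signs of the Gram–Schmidt vectors of a target sequence hides everything that is new in each target, but does not change the loss of the best operator. This reduces the game to the choice of a Gram matrix, with no loss in the constant.

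### 1.1 Related Works

The closest work is that of Raman, Subedi and Tewari (2024), who ask for the minimax regret when $p\in[1,2)$. Tabaghi et al. (2019) study Schatten classes in the batch setting, and Oliveira (2026) studies sequential operator regression under a stochastic model.

For scalar targets, the ridge forecaster is due to Vovk (2001) and Azoury and Warmuth (2001). Its log-determinant bound is standard for kernels (Jézéquel et al., 2019), and Orabona et al. (2015) treat time-varying regularizers. Vovk (2005, Theorem 4), following Cesa-Bianchi et al. (1996), proves the lower bound $2B\sqrt T-B^2$ for a Hilbert ball of radius $B\le\sqrt T$. Applied to rank-one operators, it already gives the lower bound in contribution (2) for $p\le2$, and our proof of Theorem 2 extends that argument. Orthogonal moves also give exact values in online linear optimization (Abernethy et al., 2008).

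Bartlett et al. (2015) solve the scalar game with known inputs, bounded targets and unconstrained comparators, under a compatibility condition on the inputs. Gaillard et al. (2019) obtain its worst-case leading constant in fixed dimension. Theorem 3 concerns constrained operators and needs no such condition. Theorem 1 is in the spirit of Pinsker (1980). Our hard Gram matrix is the covariance of a Gaussian linear model, whose connection to log-determinant regret is well known (Kakade et al., 2005).

The learner in Section 5 uses the regularizer that is best for the data seen so far, a principle due to Duchi et al. (2011) and Gupta et al. (2017). For general convex losses on the operator-norm ball, related one-sided preconditioners give bounds in terms of a trace of a square root (Xie et al., 2025; Jiang et al., 2026). Those bounds do not use the curvature of the squared loss.

## 2 Preliminaries

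### 2.1 Hilbert Space Basics

Throughout, $\mathcal V$ and $\mathcal W$ are real separable Hilbert spaces of infinite dimension, with orthonormal bases $(e_i)$ and $(\psi_i)$. We write $w\otimes v$ for the map $x\mapsto\langle v,x\rangle w$. A compact operator $f:\mathcal V\to\mathcal W$ has singular values $s_1(f)\ge s_2(f)\ge\cdots$, whose $\ell_p$ norm is $\|f\|_p$. We set
$$\mathcal F_p=\{f\text{ compact}:\|f\|_p\le1\},$$
and use the conventions $1/\infty=0$ and $0^0=1$.

We need several standard matrix facts (Bhatia, 1997). If $A,A'$ are positive semidefinite matrices with eigenvalues $(a_i),(a_i')$ in nonincreasing order, then
$$\operatorname{tr}(AA')\le\sum_i a_ia_i',\qquad \det(I+AA')\le\prod_i(1+a_ia_i'),\qquad \det(A+A')\ge\prod_i(a_i+a_i').\tag{1}$$
By the min–max principle, the first two inequalities remain valid when $A'$ has finite rank and $A$ is a positive operator dominated by $\operatorname{diag}(a_1,a_2,\dots)$, with $(a_i)$ nonincreasing.

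A function $g$ is *operator monotone* if $A\preceq A'$ implies $g(A)\preceq g(A')$. The powers $u^\alpha$ with $\alpha\in[0,1]$ are operator monotone, and inversion reverses the order of positive definite matrices.

Finally, every symmetric $T\times T$ matrix $A$ has a *flat basis*, meaning an orthonormal basis $(o_t)$ with $\langle o_t,Ao_t\rangle=\operatorname{tr}(A)/T$ for all $t$. To see this, find one such unit vector by the intermediate value theorem and recurse on its orthogonal complement.

### 2.2 Online Learning

The instance space $\mathcal X$ is a subset of the unit ball $\mathbb B$ of $\mathcal V$, and the target space $\mathcal Y$ is the unit ball of $\mathcal W$. In round $t$, the learner sees $x_t\in\mathcal X$, predicts $\hat y_t$, and then sees $y_t\in\mathcal Y$. Projecting $\hat y_t$ onto $\mathcal Y$ never increases its loss, so we allow arbitrary predictions. The minimax regret is
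$$R_T(\mathcal F,\mathcal X)=\inf_{\text{learners}}\ \sup_{(x_t,y_t)_{t\le T}}\mathbb E\left[\sum_{t=1}^T\|\hat y_t-y_t\|^2-\inf_{f\in\mathcal F}\sum_{t=1}^T\|fx_t-y_t\|^2\right].$$
A class is *online learnable* on $\mathcal X$ if this is $o(T)$. Scaling the targets and the operators by $c$ multiplies every regret below by $c^2$.

A *design* is a sequence $x=(x_1,\dots,x_T)\in\mathbb B^T$. We write $R(\mathcal F\mid x)$ for the minimax regret when $x$ is fixed and known to the learner. Thus $R_T(\mathcal F,\mathcal X)\ge R(\mathcal F\mid x)$ for all $x\in\mathcal X^T$. Put $\Sigma_t=\sum_{s\le t}x_s\otimes x_s$. We denote the positive eigenvalues of $\Sigma_T$ by $\mu_1\ge\dots\ge\mu_n$, and corresponding orthonormal eigenvectors by $v_1,\dots,v_n$.

### 2.3 Spectral Complexity

For $w\ge0$, define
$$\varphi(w)=\inf_{\kappa>0}\big\{\kappa w^2+\log(1+1/\kappa)\big\}.$$
Let $\theta\in[0,1)$ solve $w=\theta/\sqrt{1-\theta}$. For $w>0$, the minimizer is $\kappa=(1-\theta)/\theta$. Hence
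$$\varphi(w)=\theta-\log(1-\theta),\qquad \varphi'(w)=2\sqrt{1-\theta},\qquad w\varphi'(w)=2\theta.\tag{2}$$
So $\varphi$ is increasing, concave and unbounded, with $2\theta\le\varphi(w)\le2w$ and $\varphi(w)\sim2w$ as $w\to0$. The definition also gives
$$\varphi(r\sqrt\mu)\le\lambda r^2+\log(1+\mu/\lambda)\qquad(r,\mu\ge0,\ \lambda>0).\tag{3}$$

**Definition (Spectral Complexity).** For $p\in[2,\infty]$, the spectral complexity of a design $x$ is
$$\Phi_p(x)=\max\Big\{\sum_{i=1}^n\varphi(r_i\sqrt{\mu_i})\ :\ r\ge0,\ \|r\|_p\le1\Big\}.$$

## 3 The Spectrum Determines the Regret of $p$-Schatten Operators

In this section, we state our main results. Given semi-axes $1\ge b_1\ge b_2\ge\dots>0$, consider the ellipsoid
$$\mathcal X_b=\Big\{\sum_i b_i\xi_ie_i:\ \sum_i\xi_i^2\le1\Big\}.$$

**Theorem 1 (Sharp Minimax Regret on Every Ellipsoid).** *Let $p\in[2,\infty]$, and define*
$$\Gamma_T=\max\Big\{\sum_{i=1}^T\varphi\big(b_i\sqrt T\,q_i^{1/2+1/p}\big)\ :\ q\ge0,\ \sum_{i=1}^Tq_i=1\Big\}.$$
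*For every $T$, we have $\Gamma_T/3\le R_T(\mathcal F_p,\mathcal X_b)\le\Gamma_T$. If $p<\infty$, then*
$$\Gamma_T-\tfrac32\,\Gamma_T^{\,p/(p+1)}\ \le\ R_T(\mathcal F_p,\mathcal X_b)\ \le\ \Gamma_T.$$
*If $p<\infty$ or $b_i\to0$, then $R_T(\mathcal F_p,\mathcal X_b)/\Gamma_T\to1$ as $T\to\infty$.*

The setting of Raman, Subedi and Tewari is $b_i\equiv1$. There we can compute the value exactly, for a much wider family of classes.

**Theorem 2 (Exact Minimax Regret on the Unit Ball).** *Let $\mathcal F$ be a nonempty class of bounded operators such that $fU\in\mathcal F$ whenever $f\in\mathcal F$ and $U:\mathcal V\to\mathcal V$ has operator norm at most one. Let $B_T=\sup_{f\in\mathcal F}(\sum_{t\le T}\|fe_t\|^2)^{1/2}$. Then*
$$R_T(\mathcal F,\mathbb B)=T-(\sqrt T-B_T)_+^2.$$
*In particular, for all $p\in[1,\infty]$ and $T\ge1$, with $\bar p=\max\{p,2\}$,*
$$R_T(\mathcal F_p,\mathbb B)=2T^{1-1/\bar p}-T^{1-2/\bar p}.$$

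The lower bound in Theorem 1 comes from a result about individual designs. For a target sequence $y$, let $d_t(y)$ be the distance from $y_t$ to $\operatorname{span}(y_1,\dots,y_{t-1})$.

**Theorem 3 (Minimax Regret on Every Design).** *Let $p\in[2,\infty]$ and let $x$ be any design.*

*(i) We have*
$$R(\mathcal F_p\mid x)=\max_{y\in\mathcal Y^T}\Big\{\sum_{t=1}^Td_t(y)^2-\inf_{f\in\mathcal F_p}\sum_{t=1}^T\|fx_t-y_t\|^2\Big\}.$$

*(ii) We have $\Phi_p(x)/3\le R(\mathcal F_p\mid x)\le\Phi_p(x)$. If $p<\infty$, then also*
$$R(\mathcal F_p\mid x)\ge\Phi_p(x)-\tfrac32\,\Phi_p(x)^{p/(p+1)}.$$

The relative error in (ii) depends only on $p$ and $\Phi_p(x)$. For finite $p$, therefore, the order of the inputs and all their features other than the spectrum affect only lower-order terms.

The upper bounds rest on two lemmas. The first is the usual analysis of the Vovk–Azoury–Warmuth forecaster, written for operators. Let $P$ be the orthogonal projection onto $\operatorname{span}(x_1,\dots,x_T)$, let $G_t=\sum_{s\le t}y_s\otimes x_s$, and let $\dagger$ denote the pseudo-inverse.

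**Lemma 4 (Ridge Forecaster).** *Let $0\preceq\Lambda_1\preceq\dots\preceq\Lambda_T$ be bounded operators on $\mathcal V$, each either invertible or of finite rank. Put $A_t=\Sigma_t+\Lambda_t$. The regret of the predictions $\hat y_t=G_{t-1}A_t^\dagger x_t$ against any bounded operator $f$ is at most*
$$\operatorname{tr}(\Lambda_TPf^*fP)+\sum_{t=1}^T\langle x_t,A_t^\dagger x_t\rangle.$$
*If all $\Lambda_t$ equal one invertible $\Lambda$, the last sum is at most $\log\det(I+\Lambda^{-1/2}\Sigma_T\Lambda^{-1/2})$.*

The second lemma identifies the best regularizer for a design. Fix $p\in[2,\infty]$. For $D,u>0$, let $\theta_D(u)$ be the unique $\theta\in(0,1)$ satisfying the first equation below, and define $g_D(u)$ by the second:
$$u=\frac{D^{2/p}\,\theta^{2-2/p}}{1-\theta},\qquad g_D(u)=D^{2/p}\,\theta^{1-2/p}=\frac{u(1-\theta)}{\theta}.\tag{4}$$
The function $\theta_D(u)$ is continuous, increasing in $u$, and nonincreasing in $D$.

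**Lemma 5 (Optimal Regularizer).** *For a nonzero design $x$, there is a unique $D>0$ with $\sum_i\theta_D(\mu_i)=D$. The numbers $\lambda_i=g_D(\mu_i)$ are nonincreasing, and*
$$\sum_i\lambda_ir_i^2\le D\quad\text{whenever }\|r\|_p\le1,\qquad\quad \Phi_p(x)=D+\sum_i\log(1+\mu_i/\lambda_i)\ge2D.$$

Appendix A proves both lemmas and the upper bounds in Theorems 1–3. Section 4 proves the lower bounds.

### 3.1 Examples

**Sobolev ellipsoids.** For polynomially decaying semi-axes, $\Gamma_T$ can be evaluated asymptotically. The calculation is in Appendix B.

**Corollary 6 (Sharp Constants for Smooth Inputs).** *Let $p\in[2,\infty]$ and $b_i=i^{-\gamma}$ with $\gamma>0$. Put $\delta=\frac12-\frac1p$ and $k=1+2\gamma+\frac2p$. As $T\to\infty$,*
$$R_T(\mathcal F_p,\mathcal X_b)\sim\begin{cases}2\,(1-\gamma/\delta)^{-\delta}\;T^{1-1/p-\gamma},&\gamma<\delta,\\[3pt] 2\sqrt T\,\big(\tfrac12\log T\big)^{\delta},&\gamma=\delta,\\[3pt] k\,\big(J^{2\gamma}\,T\big)^{1/k},&\gamma>\delta,\end{cases}$$
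*where $J=\mathrm B\big(1-\frac\delta\gamma,\,1+\frac1{2\gamma}\big)$ and $\mathrm B$ is the Beta function.*

For instance, $\mathcal F_\infty$ has minimax regret $T$ on the unit ball, but asymptotically $3(\pi^2T/4)^{1/3}$ when $b_i=1/i$. The rates in the third case are $o(\sqrt T)$. They cannot be obtained by bounding the sequential Rademacher complexity of the loss class, which is already of order $\sqrt T$ for the two operators $\pm\psi_1\otimes e_1$.

**Finite-dimensional outputs.** Consider the operators of norm at most one whose range lies in a fixed $d$-dimensional subspace. For $T\ge d$, we have $B_T=\sqrt d$, so the minimax regret on $\mathbb B$ is $2\sqrt{dT}-d$. Raman, Subedi and Tewari state the bound $6d\sqrt T$ for this class.

**Prescribed singular values.** For a nonincreasing sequence $(\tau_i)$, the class of compact $f$ with $s_i(f)\le\tau_i$ for all $i$ has $B_T^2=\sum_{i\le T}\tau_i^2$. It is online learnable on $\mathbb B$ if and only if $\tau_i\to0$, however slowly.

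## 4 Lower Bounds

In this section, we prove the lower bounds in Theorems 1–3. Each adversary draws a random stream in advance. By averaging, every learner then suffers the same bound on some fixed stream.

**Lemma 7 (Hiding the New Directions).** *For every $p\in[1,\infty]$, every design $x$ and every $y\in\mathcal Y^T$,*
$$R(\mathcal F_p\mid x)\ge\sum_td_t(y)^2-\inf_{f\in\mathcal F_p}\sum_t\|fx_t-y_t\|^2.$$

*Proof.* Let $y_t^\perp$ be the component of $y_t$ orthogonal to the earlier targets. These vectors are mutually orthogonal, and $\|y_t^\perp\|=d_t(y)$. Draw independent uniform signs $\sigma_t$, and let $O_\sigma$ be an orthogonal map of $\mathcal W$ with $O_\sigma y_t^\perp=\sigma_ty_t^\perp$ for all $t$. The adversary plays the targets $O_\sigma y_t$.

The targets before round $t$ depend only on $\sigma_{<t}$. The target in round $t$ is $\sigma_ty_t^\perp$ plus a function of $\sigma_{<t}$. Hence every learner has expected loss at least $d_t(y)^2$ in that round. Since $O_\sigma\mathcal F_p=\mathcal F_p$, the loss of the best operator does not depend on $\sigma$. ∎

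**Lemma 8 (Hard Targets).** *Let $x$ be a design, let $r\ge0$ satisfy $\|r\|_p\le1$, and put $S=\sum_i\varphi(r_i\sqrt{\mu_i})$.*

*(a) If $\epsilon>0$ and $\sum_ir_i^2\langle x_t,v_i\rangle^2\le\epsilon^2$ for all $t$, then*
$$R(\mathcal F_p\mid x)\ge\frac S{1+\epsilon+\epsilon^2}\ge(1-\epsilon)S.$$

*(b) We always have $R(\mathcal F_p\mid x)\ge S/3$. If $p<\infty$, then $R(\mathcal F_p\mid x)\ge S-\frac32S^{p/(p+1)}$.*

*Proof.* (a) The vectors $u_i=\mu_i^{-1/2}\sum_t\langle x_t,v_i\rangle\psi_t$ are orthonormal, because the $v_i$ diagonalize $\Sigma_T$. Let $w_i=r_i\sqrt{\mu_i}$, let $\theta_i$ correspond to $w_i$ as in (2), and put $z_i=(1-\theta_i)^{-1/2}$. Since $w_i=\theta_iz_i$, we have
$$z_i-w_i=\sqrt{1-\theta_i},\qquad z_i^2-1=z_iw_i\le w_i+w_i^2.$$
Define an operator $Y$ on $\operatorname{span}(\psi_1,\dots,\psi_T)$, targets, and a comparator by
$$Y=I+\sum_i(z_i-1)\,u_i\otimes u_i,\qquad y_t=Y\psi_t,\qquad f=\sum_ir_i\,u_i\otimes v_i\in\mathcal F_p.$$

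The Gram determinant of the targets is $\prod_td_t(y)^2=\prod_iz_i^2$. The inequality $a\ge1+\log a$ therefore gives
$$\sum_td_t(y)^2\ge T-\sum_i\log(1-\theta_i).$$
Next, $fx_t=\sum_iw_i\langle u_i,\psi_t\rangle u_i$, so
$$\sum_t\|y_t-fx_t\|^2=\Big\|Y-\sum_iw_i\,u_i\otimes u_i\Big\|_2^2=T-n+\sum_i(z_i-w_i)^2=T-\sum_i\theta_i.$$
By (2), the first of these two sums exceeds the second by at least $S$.

It remains to normalize the targets. The hypothesis says that $\|fx_t\|\le\epsilon$, and so
$$\|y_t\|^2=1+\sum_i(z_i^2-1)\langle u_i,\psi_t\rangle^2\le1+\langle fx_t,\psi_t\rangle+\|fx_t\|^2\le1+\epsilon+\epsilon^2.$$
Divide the targets and $f$ by $\sqrt{1+\epsilon+\epsilon^2}$ and apply Lemma 7.

(b) Since $r_i\le1$, part (a) always applies with $\epsilon=1$. Now let $p<\infty$ and $S>0$. Replace each $r_i$ by $\min\{r_i,\epsilon\}$, and call the resulting sum $S'$. Using $w\varphi'(w)\le2$ and then $2\log a\le a^p/p$, we get
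$$S-S'\le2\sum_{i:\,r_i>\epsilon}\log(r_i/\epsilon)\le\epsilon^{-p}/p.$$
Part (a) applies to the truncated vector, so
$$R(\mathcal F_p\mid x)\ge(1-\epsilon)S'\ge S-\epsilon S-\epsilon^{-p}/p.$$
For $p\ge2$, the choice $\epsilon=S^{-1/(p+1)}$ gives the claim. ∎

Lemma 8, like $\Phi_p$, is understood for $p\in[2,\infty]$. Lemmas 7 and 8 give the lower bounds in Theorem 3.

*Proof (of the lower bounds in Theorem 1).* Let $q$ attain $\Gamma_T$. Consider $N=\operatorname{diag}(Tq_1,\dots,Tq_T)$ on $\operatorname{span}(e_1,\dots,e_T)$, and let $(o_t)$ be a flat basis for it. The vectors $\xi_t=N^{1/2}o_t$ have norm one and satisfy $\sum_t\xi_t\otimes\xi_t=N$. Thus the inputs $x_t=\operatorname{diag}(b)\xi_t$ lie in $\mathcal X_b$, and
$$\Sigma_T=\sum_{i\le T}Tb_i^2q_i\,e_i\otimes e_i.$$
With $r_i=q_i^{1/p}$, we have $S=\Gamma_T$, and Lemma 8(b) gives both finite-horizon bounds. Since $\Gamma_T\ge\varphi(b_1\sqrt T)\to\infty$, the asymptotic claim follows for $p<\infty$.

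Suppose that $p=\infty$ and $b_i\to0$. Fix $\epsilon\in(0,1)$ and take $r_i=\min\{1,\epsilon/b_i\}$. Lemma 8(a) applies and gives
$$R_T(\mathcal F_\infty,\mathcal X_b)\ge(1-\epsilon)\Big(\Gamma_T-2\sum_{i:\,b_i>\epsilon}\log(b_i/\epsilon)\Big).$$
The sum is finite and independent of $T$. Let $T\to\infty$ and then $\epsilon\to0$. ∎

*Proof (of the lower bound in Theorem 2).* If $B_T=0$, the zero stream suffices. Otherwise, fix $0<\rho<\min\{B_T,\sqrt T\}$. By scaling down a member of $\mathcal F$, we find $f\in\mathcal F$ with $\sum_{t\le T}\|fe_t\|^2=\rho^2$. Let $x_1,\dots,x_T$ be a flat basis for the compression of $f^*f$ to $\operatorname{span}(e_1,\dots,e_T)$, so that $\|fx_t\|=\rho/\sqrt T$.

Play the unit targets $y_t=\sigma_t(\sqrt T/\rho)fx_t$, with independent uniform signs $\sigma_t$. Every learner has expected total loss at least $T$. The operator $f\circ\sum_t\sigma_t\,x_t\otimes x_t$ belongs to $\mathcal F$ and has total loss $(\sqrt T-\rho)^2$. Let $\rho$ increase to $\min\{B_T,\sqrt T\}$. ∎

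## 5 Near-Optimal Regret without Knowing the Inputs

The learners in Section 3 are tuned to a design, or to an ellipsoid and a horizon. We now dispense with this knowledge. The key fact is that the optimal regularizer of Lemma 5 increases in the operator order as inputs arrive, even though its eigenvectors rotate.

**Theorem 9 (One Learner for All Designs).** *For each $p\in[2,\infty]$, there is a deterministic learner, depending only on $p$, whose regret against $\mathcal F_p$ is at most $\frac32\Phi_p(x)$ for every horizon, every design $x$ and all targets. Consequently, for every nonempty $\mathcal X\subseteq\mathbb B$,*
$$\tfrac13\sup_{x\in\mathcal X^T}\Phi_p(x)\ \le\ R_T(\mathcal F_p,\mathcal X)\ \le\ \tfrac32\sup_{x\in\mathcal X^T}\Phi_p(x).$$

By Theorem 3, the regret of this learner is always at most $\frac92R(\mathcal F_p\mid x)$. For finite $p$, the factor improves to $\frac32+o(1)$ as $\Phi_p(x)\to\infty$.

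*Proof.* While $\Sigma_t=0$, predicting zero incurs no regret, so assume that $x_1\ne0$. Let $D_t$ be the number given by Lemma 5 for $x_1,\dots,x_t$. Let $\Phi^{(t)}$ be the spectral complexity of this prefix, with $\Phi^{(0)}=0$. The learner runs the forecaster of Lemma 4 with
$$\Lambda_t=g_{D_t}(\Sigma_t),$$
where $g_D$ is extended to zero by continuity. This operator is $D_tI$ if $p=2$ and has finite rank if $p>2$.

**The regularizers increase.** Put $\alpha=(1-2/p)/(2-2/p)\in[0,\frac12]$. By (4),
$$\big(1/u+1/g_D(u)\big)^{-1}=D^{2/p}\,\theta_D(u)^{2-2/p}.$$
Hence $g_D$ is a fixed point of the map
$$(\mathcal Mh)(u)=D^{2(1-\alpha)/p}\,\big(1/u+1/h(u)\big)^{-\alpha}.$$
This map preserves the set of positive operator monotone functions on $(0,\infty)$, because it inverts twice and then takes the power $\alpha$. For each $u$, the derivative of $\log(\mathcal Mh)(u)$ with respect to $\log h(u)$ lies in $[0,\frac12]$. The iterates of a constant function therefore converge pointwise to $g_D$, which is thus operator monotone.

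The ordered eigenvalues of $\Sigma_t$ are nondecreasing in $t$, so $D_t\ge D_{t-1}$. The last expression in (4) shows that $g_D$ is nondecreasing in $D$. Therefore
$$\Lambda_t\succeq g_{D_t}(\Sigma_{t-1})\succeq\Lambda_{t-1}.$$

**The regret telescopes.** Fix $t$ and restrict all operators to $\operatorname{span}(x_1,\dots,x_t)$. On this space, $\Lambda_t$ is positive definite. Let $(\lambda_i)$ and $(\mu_i')$ be the ordered eigenvalues of $\Lambda_t$ and $\Sigma_{t-1}$. By (3), Lemma 5 and the third inequality in (1),
$$\Phi^{(t-1)}\le D_t+\sum_i\log(1+\mu_i'/\lambda_i)\le D_t+\log\frac{\det(\Lambda_t+\Sigma_{t-1})}{\det\Lambda_t}.$$
Lemma 5 also gives $\Phi^{(t)}=D_t+\log(\det A_t/\det\Lambda_t)$. Subtracting,
$$\Phi^{(t)}-\Phi^{(t-1)}\ge\log\frac{\det A_t}{\det(A_t-x_t\otimes x_t)}=-\log\big(1-\langle x_t,A_t^{-1}x_t\rangle\big)\ge\langle x_t,A_t^{-1}x_t\rangle.$$
So the sum in Lemma 4 is at most $\Phi_p(x)$. For $f\in\mathcal F_p$, the trace term is at most $D_T\le\Phi_p(x)/2$, by (1) and Lemma 5. The lower bound in the theorem follows from Theorem 3. ∎

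**Corollary 10 (Learnability of the Operator-Norm Ball).** *The class $\mathcal F_\infty$ is online learnable on $\mathcal X\subseteq\mathbb B$ if and only if $\mathcal X$ is totally bounded.*

*Proof.* We apply Theorem 9, noting that $\Phi_\infty(x)=\sum_i\varphi(\sqrt{\mu_i})$.

Suppose that $\mathcal X$ is totally bounded, and let $\epsilon>0$. Then $\mathcal X$ lies within distance $\epsilon$ of a subspace of some finite dimension $d$. Every design in $\mathcal X$ has $\sum_{i>d}\mu_i\le\epsilon^2T$, and hence $\Phi_\infty(x)\le2d\sqrt T+2\epsilon T$. Since $\epsilon$ is arbitrary, the regret is $o(T)$.

Otherwise, there is an $\epsilon>0$ for which no such subspace exists. Choose each $x_t\in\mathcal X$ at distance at least $\epsilon$ from the span of its predecessors. Then $\prod_{i\le T}\mu_i\ge\epsilon^{2T}$. By (2), the map $a\mapsto\varphi(e^a)$ is convex and increasing, so $\Phi_\infty(x)\ge T\varphi(\epsilon)$. ∎

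## 6 Discussion and Open Questions

We have found the minimax regret of Schatten balls exactly on the unit ball, and to first order on ellipsoids and known designs. Away from the unit ball, our sharp results require $p\ge2$. The upper bounds for $p=2$ apply to all smaller $p$, but our hard targets use comparators of high rank.

> For $p\in[1,2)$, is $R(\mathcal F_p\mid x)=(1-o(1))\,\Phi_2(x)$ uniformly over designs, as $\Phi_2(x)\to\infty$?

For a general instance space and $2\le p<\infty$, Theorems 3 and 9 leave an asymptotic factor of $3/2$.

> What is the smallest asymptotic factor by which a learner that sees the inputs one at a time must exceed $R(\mathcal F_p\mid x)$?

Finally, our learners are improper: the operator used in round $t$ depends on $x_t$ and need not lie in $\mathcal F_p$. We have not determined the sharp constants for proper learners or for the sequential Rademacher complexity.

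## Appendix A Upper Bound Proofs

### A.1 Proof of Lemma 4

Set $A_0=0$ and $G_0=0$. For $h$ of finite rank, define
$$Q_t(h)=2\operatorname{tr}(hG_t^*)-\operatorname{tr}(hA_th^*).$$
The range of $A_t$ is closed and contains $x_1,\dots,x_t$. Completing the square shows that the maximum of $Q_t$ is $M_t=\operatorname{tr}(G_tA_t^\dagger G_t^*)$.

Let $h_t=G_{t-1}A_t^\dagger$, so that $\hat y_t=h_tx_t$. Since $A_t\succeq A_{t-1}+x_t\otimes x_t$,
$$\operatorname{tr}(G_{t-1}A_t^\dagger G_{t-1}^*)=2\operatorname{tr}(h_tG_{t-1}^*)-\operatorname{tr}(h_tA_th_t^*)\le M_{t-1}-\|\hat y_t\|^2.$$
Expanding $G_t=G_{t-1}+y_t\otimes x_t$ and using $\|y_t\|\le1$, we obtain
$$M_t\le M_{t-1}-\|\hat y_t\|^2+2\langle\hat y_t,y_t\rangle+\langle x_t,A_t^\dagger x_t\rangle.$$
Summing over $t$ gives
$$\sum_t\big(\|\hat y_t-y_t\|^2-\|y_t\|^2\big)\le-M_T+\sum_t\langle x_t,A_t^\dagger x_t\rangle.$$
For the comparator,
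$$\sum_t\big(\|y_t\|^2-\|fx_t-y_t\|^2\big)=Q_T(fP)+\operatorname{tr}(\Lambda_TPf^*fP).$$
Adding these two relations and using $Q_T(fP)\le M_T$ proves the first claim.

For the second, put $\Delta_t=\det(I+\Lambda^{-1/2}\Sigma_t\Lambda^{-1/2})$. The rank-one determinant formula gives
$$\langle x_t,A_t^{-1}x_t\rangle=1-\Delta_{t-1}/\Delta_t\le\log(\Delta_t/\Delta_{t-1}),$$
and the sum telescopes. ∎

### A.2 Proof of Lemma 5

The function $D\mapsto\sum_i\theta_D(\mu_i)-D$ is continuous and strictly decreasing. It is positive near zero and negative for $D\ge n$, so it has a unique root.

Write $\theta_i=\theta_D(\mu_i)$. The numbers $\lambda_i=D(\theta_i/D)^{1-2/p}$ are nonincreasing. Since $\sum_i\theta_i/D=1$, Hölder's inequality gives $\sum_i\lambda_ir_i^2\le D$ whenever $\|r\|_p\le1$. By (3) and (4),
$$\Phi_p(x)\le D+\sum_i\log(1+\mu_i/\lambda_i)=\sum_i\big(\theta_i-\log(1-\theta_i)\big).$$
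The feasible choice $r_i=(\theta_i/D)^{1/p}$ has $r_i^2\mu_i=\theta_i^2/(1-\theta_i)$, so it attains equality by (2). The last sum is at least $2\sum_i\theta_i=2D$. ∎

### A.3 Proof of the Upper Bound in Theorem 1

Let $\delta=\frac12-\frac1p$, and let $q$ attain $\Gamma_T$. Put $w_i=b_i\sqrt T\,q_i^{1-\delta}$, and let $\theta_i$ correspond to $w_i$ as in (2).

When $q_i>0$, the derivative of the objective in $q_i$ is $2(1-\delta)\theta_i/q_i$. At $q_i=0$, it is $+\infty$ if $\delta>0$ and $2b_i\sqrt T$ if $\delta=0$. By optimality, there is a $D>0$ such that $\theta_i=Dq_i$ for all $i\le T$. Moreover, $q_i=0$ is possible only if $\delta=0$ and $Tb_i^2\le D^2$. Using $w_i^2(1-\theta_i)=\theta_i^2$, we conclude that
$$Tb_i^2(1-\theta_i)\le D^2q_i^{2\delta},\qquad\text{with equality when }q_i>0.\tag{5}$$
The map $q\mapsto q^{2\delta}/(1-Dq)$ is strictly increasing on $[0,1/D)$. Hence (5) shows that $(q_i)$ and $(\theta_i)$ are nonincreasing.

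For $i\le T$, put
$$\lambda_i=Dq_i^{2\delta}>0,\qquad \beta_i=\frac D{T(1-\theta_i)}.$$
For $i>T$, put $\lambda_i=\lambda_T$ and $\beta_i=\beta_T$. Both sequences are nonincreasing, and (5) gives $b_i^2/\lambda_i\le\beta_i$ for all $i$. We apply Lemma 4 with $\Lambda=\operatorname{diag}(\lambda_i)$.

For $f\in\mathcal F_p$, the operator $fP$ has rank at most $T$. By (1) and Hölder's inequality,
$$\operatorname{tr}(\Lambda Pf^*fP)\le D\sum_{i\le T}q_i^{1-2/p}s_i(f)^2\le D=\sum_i\theta_i.$$

Now write $x_t=\operatorname{diag}(b)\xi_t$ with $\|\xi_t\|\le1$. The operator $\Xi=\sum_t\xi_t\otimes\xi_t$ has rank at most $T$, and its leading eigenvalues $\nu_1\ge\dots\ge\nu_T$ sum to at most $T$. By (1),
$$\begin{aligned}\log\det(I+\Lambda^{-1/2}\Sigma_T\Lambda^{-1/2})&=\log\det\big(I+\operatorname{diag}(b_i^2/\lambda_i)\,\Xi\big)\le\sum_{i\le T}\log(1+\beta_i\nu_i)\\&=-\sum_i\log(1-\theta_i)+\sum_i\log\big(1-\theta_i+D\nu_i/T\big).\end{aligned}$$
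The final sum is at most $\sum_i(D\nu_i/T-\theta_i)\le0$. The regret is therefore at most $\sum_i(\theta_i-\log(1-\theta_i))=\Gamma_T$. ∎

### A.4 Proof of the Upper Bound in Theorem 2

Compose $f\in\mathcal F$ with a partial isometry that sends $e_1,\dots,e_n$ to an orthonormal basis of the range of $P$. The result lies in $\mathcal F$, so $\|fP\|_2\le B_T$.

If $B_T=0$ or $B_T\ge\sqrt T$, predicting zero gives the claimed bound. Otherwise, apply Lemma 4 with $\Lambda=\lambda I$, where $\lambda=\sqrt T/B_T-1$. Since $A_t\succeq\lambda I+x_t\otimes x_t$, we have $\langle x_t,A_t^{-1}x_t\rangle\le1/(1+\lambda)$. The regret is at most
$$\lambda B_T^2+\frac T{1+\lambda}=2B_T\sqrt T-B_T^2.$$
For $\mathcal F_p$, we have $B_T=\max\{\|s\|_2:s\in\mathbb R^T,\ \|s\|_p\le1\}=T^{1/2-1/\bar p}$. ∎

### A.5 Proof of the Upper Bounds in Theorem 3

For (ii), the zero design is trivial. Otherwise, take $\lambda_i$ from Lemma 5 and apply Lemma 4 with $\Lambda=\sum_i\lambda_i\,v_i\otimes v_i+(I-P)$. By (1) and Lemma 5, the regret is at most $D+\sum_i\log(1+\mu_i/\lambda_i)=\Phi_p(x)$.

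For (i), let $\mathcal C$ be the compact convex set of positive semidefinite $T\times T$ matrices with diagonal entries at most one. These are exactly the Gram matrices of target sequences. Two sequences with the same Gram matrix $C$ differ by an orthogonal map of $\mathcal W$, so
$$\ell(C)=\inf_{f\in\mathcal F_p}\sum_t\|fx_t-y_t\|^2$$
is well defined. Taking the columns of $C^{1/2}$ as the targets shows that $\ell$ is continuous.

We claim that $\ell$ is convex. Let $y,y'$ have Gram matrices $C,C'$, let $f,f'\in\mathcal F_p$, and let $\tau\in[0,1]$. Identify $\mathcal W$ with $\mathcal W\oplus\mathcal W$ and set
$$y_t''=\big(\sqrt\tau\,y_t,\ \sqrt{1-\tau}\,y_t'\big),\qquad f''v=\big(\sqrt\tau\,fv,\ \sqrt{1-\tau}\,f'v\big).$$
The Gram matrix of $y''$ is $\tau C+(1-\tau)C'$, and the loss of $f''$ is the same convex combination of the two losses. Because $p\ge2$,
$$\|f''\|_p^2=\|\tau f^*f+(1-\tau)f'^*f'\|_{p/2}\le1.$$
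This proves the claim.

Consider the learners $\hat y_t=\sum_{s<t}L_{st}y_s$, indexed by strictly upper triangular matrices $L$. On targets with Gram matrix $C$, such a learner has regret
$$\operatorname{tr}\big((I-L)^\top C(I-L)\big)-\ell(C).$$
This function is continuous, convex in $L$ and concave in $C$. Since $\mathcal C$ is compact, the minimax theorem (Sion, 1958) lets us exchange $\inf_L$ and $\max_C$. For fixed $C$, the infimum of the trace term over $L$ is $\sum_td_t(y)^2$. ∎

## Appendix B Proof of Corollary 6

By Theorem 1, it suffices to evaluate $\Gamma_T$. We use the notation of Appendix A.3.

**The case $\gamma<\delta$.** Put
$$M=\sqrt T\Big(\sum_{i\le T}i^{-\gamma/\delta}\Big)^\delta\sim(1-\gamma/\delta)^{-\delta}\,T^{1-1/p-\gamma}.$$
The bound $\varphi(w)\le2w$ and Hölder's inequality give $\Gamma_T\le2M$.

Conversely, take $q_i\propto i^{-\gamma/\delta}$, so that $w_i=Mq_i\le M/i$. Fix $\eta\in(0,1)$. Since $M=o(T)$, we have $w_i\to0$ uniformly over $i\ge\eta T$. The total $q$-mass of these indices tends to $1-\eta^{1-\gamma/\delta}$. Using $\varphi(w)\sim2w$ and letting $\eta\to0$, we get $\Gamma_T\sim2M$.

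**The case $\gamma=\delta$.** Put $H=\sum_{\sqrt T<i\le T}1/i\sim\frac12\log T$. The maximizer is nonincreasing, so $q_i\le1/i$ and $w_i\le\sqrt T/i$. Since $\varphi$ grows logarithmically, the indices $i\le\sqrt T$ contribute at most
$$\sqrt T\int_0^1\varphi(1/u)\,du=O(\sqrt T).$$
By Hölder's inequality, the other indices contribute at most $2\sqrt TH^\delta$.

Conversely, take $q_i=1/(iH)$ for $\sqrt T<i\le T$ and $q_i=0$ otherwise. Then $\max_iw_i\le H^{\delta-1}\to0$ and $\sum_iw_i=\sqrt TH^\delta$. Hence $\Gamma_T\sim2\sqrt TH^\delta$.

**The case $\gamma>\delta$.** Define $m>0$ by $T=m^{2\gamma}D^{2-2\delta}$. Let $\vartheta$ be the inverse of the decreasing function
$$u(\theta)=(1-\theta)^{1/(2\gamma)}\,\theta^{-\delta/\gamma},\qquad 0<\theta<1.$$
When $\delta=0$, extend $\vartheta$ by zero on $[1,\infty)$. Then (5) says that $\theta_i=\vartheta(i/m)$.

Write $\chi(\theta)=\theta-\log(1-\theta)$. Integrating over level sets gives
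$$\int_0^\infty\vartheta=\int_0^1u(\theta)\,d\theta=J$$
and
$$\int_0^\infty\chi\circ\vartheta=\int_0^1u(\theta)\Big(1+\frac1{1-\theta}\Big)d\theta=J+\mathrm B\Big(1-\frac\delta\gamma,\frac1{2\gamma}\Big)=kJ.$$
The last step uses $\mathrm B(a,a')=\frac{a+a'}{a'}\mathrm B(a,a'+1)$ and $k=2+2\gamma-2\delta$.

Since $D=\sum_{i\le T}\vartheta(i/m)\le mJ$, we have $T=O(m^k)$, and so $m\to\infty$. We also have $m=o(T)$. Otherwise, $m$ and $D$ would both be $\Omega(T)$ along a subsequence, which would force $T=\Omega(T^k)$ although $k>2$.

Both integrands are monotone and integrable, so their Riemann sums converge:
$$D\sim mJ,\qquad \Gamma_T=\sum_{i\le T}\chi(\vartheta(i/m))\sim kmJ\sim kD.$$
Substituting $m\sim D/J$ into $T=m^{2\gamma}D^{2-2\delta}$ yields $D\sim(J^{2\gamma}T)^{1/k}$. ∎
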